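# The Learning Curve of SGD for Zero-Margin XOR Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun and Imaizumi (2026) showed that vanilla SGD on a two-layer ReLU network of polynomial width learns XOR labels on $d$-dimensional Gaussian inputs up to logistic loss $O(1/\sqrt{\log\log d})$. We determine the learning curve of the same algorithm. The loss stays on a plateau until an explicit time. After $t$ further units of time, up to a horizon set by the hyperparameters, it equals $(1+o(1))\pi^{3/4}/\sqrt{3t}$. With their hyperparameters and training time, this gives the tight order $1/\sqrt{\log d}$ for the loss and a classification error of $O(1/\log d)$. Constant width and batch size one are allowed, and $\tilde O(d/\epsilon^3)$ samples suffice for loss $\epsilon$. The proof shows that the four blocks of neurons correct their own imbalance.

## 1 Introduction

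XOR is a standard test of feature learning, since the network must discover two hidden directions before it can classify. Glasgow (2024) proved that SGD on both layers succeeds on Boolean inputs, where the classes are separated. Braun and Imaizumi (2026) treated Gaussian inputs, where they are not. Their analysis groups the neurons into four blocks and gives loss $O(1/\sqrt{\log\log d})$ from $d\,\mathrm{polylog}(d)$ samples.

In that argument, a large width makes the blocks nearly equal, and training is stopped before their differences can grow. Going further is delicate. When each block has mass $N$, a relative imbalance of order $1/N$ already changes the loss by a constant factor. An accuracy that improves with training therefore requires the imbalance to shrink.

We prove that it does, without modifying the algorithm. Our contributions are:

- **Sharp learning curve.** We locate the end of the plateau up to $O(1)$ time and identify the subsequent loss, including its leading constant.
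- **Polynomial accuracy at constant width.** Width $O(\log(1/\delta))$ suffices for confidence $1-\delta$. Loss $\epsilon$ takes $\tilde O(d/\epsilon^3)$ samples, and classification error $\epsilon$ takes $\tilde O(d/\epsilon^{5/2})$.
- **Self-correcting blocks.** Deviations from the symmetric network contract on three time scales: $1$, $N$ and $N^2$.

### 1.1 Related Work

**Feature learning.** Zhang et al. (2025) learn generic polynomial multi-index models from nearly linearly many samples, using layer-wise training. Tinaz et al. (2026) train both layers of a ReLU network on a linear target. The alignment of small neurons with a few directions goes back to Maennel et al. (2018), and the balance between layers to Du et al. (2018).

**Classification without a margin.** Kühn et al. (2026) derive a one-third power law for one-layer softmax models from the observation that only a thin layer around the decision boundary stays active; see also Lee et al. (2026). We use the same boundary-layer picture. Our way of averaging out a fast variable, by summation by parts, is classical in stochastic approximation (Polyak and Juditsky, 1992).

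**XOR problem.** The division into two phases, the signal/opposite decomposition and the in-plane interaction bound in Appendix B.1 follow Glasgow (2024). LaBonte and Muthukumar (2026) extend her setting to a spurious feature. The four blocks, the ideal network, the rate $\tau$ below and the initial balance by symmetry come from Braun and Imaizumi (2026). To our knowledge, theirs is the best previous guarantee for this algorithm on Gaussian XOR. We do not rely on any lemma from these papers.

### 1.2 Notations

The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. The notation $\tilde O$ also hides logarithms. We split weights as $w=w_\parallel+w_\perp$ and inputs as $x=z+\xi$, where $w_\parallel$ and $z$ are the *in-plane* parts, lying in $\mathrm{span}(e_1,e_2)$. The standard normal density is $\varphi$, and
$$\varphi_0=\frac1{\sqrt{2\pi}},\qquad \tau=\frac{\sqrt2}{\pi^{3/2}},\qquad \lambda=\frac{\sqrt2-1}{\sqrt{2\pi}},\qquad \kappa=\frac{\pi^{3/2}}3 .$$

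## 2 Statistical Framework

The setting is that of Braun and Imaizumi (2026).

**Data generation.** Inputs are $x\sim\mathcal N(0,I_d)$ with $d\ge3$, and labels are $y=-\mathrm{sgn}(x_1x_2)$.

**Model.** The network is $f(x)=\frac1m\sum_{j\le m}a_j\sigma(w_j^\top x)$, with $\sigma$ the ReLU.

**Initialization.** Independently, each $w_j$ is uniform on the sphere of radius $\theta$ and each $a_j$ is uniform on $\{\pm\theta\}$.

**Network training.** The risk is $L=\mathbb E\,[2\log(1+e^{-yf})]$. Define
$$R=y-\tanh(f/2)=\frac{2y}{1+e^{yf}},\qquad \beta(w)=\mathbb E[R\,\mathbf 1(w^\top x>0)\,x].$$
Let $\hat\beta(w)$ be the corresponding average over a fresh batch of size $V$. One SGD step is
$$w_j^+=w_j+\eta a_j\hat\beta(w_j),\qquad a_j^+=a_j+\eta w_j^\top\hat\beta(w_j).\tag{1}$$

## 3 Main Result

For $\theta,\eta,\delta\in(0,1/2)$, put
$$\gamma=\frac{\eta d}V,\qquad \Lambda=\log\frac{dm}{\theta\eta\delta},\qquad \Gamma=\gamma\Big(\Lambda+\log\frac1\gamma\Big)^2,\qquad \varsigma=\max\Big\{\theta,\eta,\gamma,\frac1d\Big\}.$$
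Here $\gamma$ measures the sampling noise. The plateau ends at time
$$t_*=\frac{\log d}{2\tau}+\frac{\log(1/\theta)}{\lambda}.$$

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Assume $m\ge C\log(1/\delta)$ and $\varsigma\le\Lambda^{-C}$. Set*
$$t_{\max}=\begin{cases}c\,\Gamma^{-2}&\text{if } m\le\delta\varsigma^{-c},\\ c\min\{\Gamma^{-2},\theta^{-c}\}&\text{otherwise.}\end{cases}$$
*With probability at least $1-\delta$, the following hold simultaneously for all iterations $T$, where $t=\eta T-t_*$.*

*(a) If $t\le0$, then $|L-2\log2|\le C(e^{2\lambda t}+\theta)$. If $t\le C$, then $L\ge c$.*

*(b) If $C\le t\le t_{\max}$, then*
$$L=\frac{\pi^{3/4}}{\sqrt{3t}}\Big(1+O\big(t^{-c}+\Gamma^{1/2}t^{1/4}\big)\Big),\qquad \mathbb P_x(yf\le0)\lesssim\frac1t+\frac{\Gamma^{1/2}}{t^{1/4}}.$$

We first specialize to the hyperparameters of Braun and Imaizumi.

**Corollary 1.** *Fix $K>1/(2\tau)$ and $A\ge1$. Let $\theta=(\log d)^{-C'}$ with $C'$ large in terms of $A$. Let $\eta\asymp\theta$, $V\ge d/\theta$ and $C\le m\le d^{O(1)}$. For large $d$, with probability at least $1-1/d-e^{-m/C}$, iteration $T=\lceil K\log d/\eta\rceil$ satisfies*
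$$L=(1+o(1))\sqrt{\frac{\kappa}{(K-\frac1{2\tau})\log d}},\qquad \mathbb P_x(yf\le0)=O_K\Big(\frac1{\log d}\Big).$$
*No earlier iterate has loss $o(1/\sqrt{\log d})$. At $T=\lceil(\log d)^{2A}/\eta\rceil$, the loss is $O((\log d)^{-A})$.*

**Corollary 2 (Sample complexity).** *Let $\epsilon\in(0,1/2)$, $m\ge C\log(1/\delta)$ and $d\ge\log^{C'}(dm/(\epsilon\delta))$, with $C'$ a large absolute constant. For $V=1$ and suitable $\theta,\eta$, SGD reaches loss $\epsilon$ from $\tilde O(d/\epsilon^3)$ samples with probability $1-\delta$. Classification error $\epsilon$ is reached from $\tilde O(d/\epsilon^{5/2})$ samples.*

**Remark 1 (Narrow networks).** When $m\le\delta\varsigma^{-c}$, the horizon is limited only by the noise. For fixed admissible $d,m,\theta,\eta$, any accuracy is then reached by increasing the batch size and the training time.

**Remark 2 (Average margin).** Lemma 5 of Braun and Imaizumi states that their average margin has order $N^{-3}$. Up to normalization and lower-order terms, this quantity is $\rho$ in Lemma 2 below, which has order $N^{-2}$. Their growth argument needs only the lower bound, which is true but not tight.

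## 4 Proof Outline

**Additional notation.** Let $\mu_1=(e_1-e_2)/\sqrt2$ and $\mu_2=(e_1+e_2)/\sqrt2$. The ideal network $f_\circ=|\mu_1^\top x|-|\mu_2^\top x|$ has the sign of $y$. With indices modulo 4, set $(\nu_0,\dots,\nu_3)=(\mu_1,\mu_2,-\mu_1,-\mu_2)$ and
$$\mathbf r_k=\frac{\nu_k+\nu_{k+1}}{\sqrt2},\qquad \mathbf u_k=\frac{\nu_k-\nu_{k+1}}{\sqrt2},\qquad \Pi_k=I-\mathbf u_k\mathbf u_k^\top .$$
The $\mathbf r_k$ are the four rays of the decision boundary, and the $\mathbf u_k$ are their normals. For each neuron write
$$v_j=(w_j,a_j),\qquad q_j=w_j/|a_j|,\qquad \omega_j=q_{j\perp},\qquad \beta_j=\mathrm{sgn}(a_j)\beta(w_j).$$

We will partition the neurons into four blocks $\mathcal B_k$ of *heavy* neurons and a set $\mathcal L$ of *light* ones. For $j\in\mathcal B_k$ put $h_j=q_j-\nu_k$. The masses are
$$M_k=\frac1m\sum_{j\in\mathcal B_k}a_j^2,\qquad N=\frac14\sum_kM_k,\qquad M_{\mathcal L}=\frac1m\sum_{j\in\mathcal L}\|v_j\|^2 .$$
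In the lemmas and appendices, iterates are indexed by time, each step lasting $\eta$.

**Roadmap.** Phase I brings the network into a neighbourhood of $n_0f_\circ$, where $n_0$ is a large constant. This neighbourhood has constant size, which is why constant width suffices. Phase II shows that the relative deviations then decay as $N$ grows.

### 4.1 Phase I: Formation of the blocks

**Lemma 1.** *Fix $n_0\ge1$, and let $C$ in Theorem 1 be large in terms of $n_0$. With probability at least $1-\delta/2$, there are a stopping time $t_1=t_*+O_{n_0}(1)$ and a partition known at that time such that, at $t_1$,*
$$\mathrm{sgn}\,a_j=(-1)^k\ \text{ and }\ \|h_j\|\le n_0^{-2}\quad(j\in\mathcal B_k),\qquad |M_k-n_0|\le1/n_0,\qquad M_{\mathcal L}\le\theta^c .$$
*If $m\le\delta\varsigma^{-c}$, then $\mathcal L=\emptyset$. At every time $t\le t_1$, $\frac1m\sum_j\|v_j\|^2\le\theta+O_{n_0}(e^{2\lambda(t-t_*)})$.*

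### 4.2 Phase II: Block dynamics

Define
$$b_k=\frac1m\sum_{j\in\mathcal B_k}a_j^2q_j,\qquad S_k=\mathbf u_k^\top(b_k-b_{k+1}),\qquad P_k=\Pi_k(b_k-b_{k+1}),\qquad p_k=\frac{P_k}{S_k},$$
and let $P=(P_k)_k$. Near the $k$-th piece of the boundary, $S_k$ is the slope of $(-1)^kf$ across it and $P_k$ is the slope along it. With $\bar\omega$ the largest $\|\omega_j\|$ among heavy neurons, the two error measures are
$$h=\max_{j\notin\mathcal L}\|h_{j\parallel}\|+\max_k|M_k/N-1|,\qquad D=\|P\|+N\bar\omega .$$

**Definition 1 (Aligned network).** Fix a small absolute constant $\zeta$. The network is *aligned at scale* $n\ge1/\zeta$ if $\mathrm{sgn}\,a_j=(-1)^k$ on $\mathcal B_k$ and
$$h\le\zeta,\qquad D\le\zeta,\qquad n/2\le N\le2n,\qquad M_{\mathcal L}\le n^{-4}.$$

**Lemma 2 (Loss and gradients).** *An aligned network satisfies*
$$L=\frac\kappa N\big(1+O(h+D+1/n)\big),\qquad \mathbb P_x(yf\le0)\lesssim\frac{D+1/n}n .$$
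*Let $\rho=\kappa/(4N^2)$, $\rho_k=\sqrt2\rho N^2/S_k^2$ and*
$$\bar\beta_k=\rho_k\mathbf u_k-\rho_{k-1}\mathbf u_{k-1}-\varphi_0(p_k-p_{k-1}).$$
*For $j\in\mathcal B_k$, $\|\beta_j-\bar\beta_k\|\lesssim n^{-2}$ and $\|(\beta_j-\bar\beta_k)_\parallel\|\lesssim(D+1/n)n^{-2}$.*

**Lemma 3 (Self-correction).** *Let $n_0$ be a large absolute constant, and restart the clock at the time $t_1$ of Lemma 1. Put*
$$n_t=\sqrt{n_0^2+\kappa t},\qquad \Delta_t=\frac1{n_t}+\sqrt{\Gamma n_t},\qquad \bar h_t=\frac1{n_0}\Big(\frac{n_0}{n_t}\Big)^c+\sqrt{\Gamma n_t}.$$
*Consider the times with $\Gamma n_t\le n_0^{-2}$ and, unless $\mathcal L=\emptyset$, $n_t\le\theta^{-c}$. With conditional probability at least $1-\delta/2$, at all these times the network is aligned at scale $n_t$, and*
$$D\lesssim\Delta_t,\qquad h+|N/n_t-1|\lesssim\bar h_t .$$

The proof shows that $P$ contracts at rate $1$, the $\omega_j$ at rate $1/N$, and the remaining in-plane errors at rate $1/N^2$.

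### 4.3 Conclusion: Proof of Theorem 1

Fix $n_0$ as in Lemma 3, and then $C$ as in Lemma 1. Let $t=\eta T-t_*$.

For (a), note that $|L-2\log2|\le2\mathbb E|f|$, that $L\ge2\log(1+e^{-\mathbb E|f|})$ by Jensen's inequality, and that $\mathbb E|f|\le\frac1m\sum_j\|v_j\|^2$. Lemma 1 bounds this sum before $t_1$. Lemma 3 shows that it is $O(1)$ for a bounded time afterwards.

For (b), the Phase II clock reads $t+O(1)$, so the scale is $n=\sqrt{\kappa t}\,(1+O(1/t))$. For small $c$, the condition $t\le t_{\max}$ implies the restrictions of Lemma 3. Since $\Delta\le\bar h$, Lemma 2 gives $L=(\kappa/n)(1+O(\bar h))$ and classification error $O(\Delta/n)$. These are the stated bounds. ∎

## 5 Discussion

After the plateau, the loss of vanilla SGD on Gaussian XOR follows a curve whose leading term does not depend on the dimension, the width or the initialization scale. We do not prove that the sample exponents in Corollary 2 are optimal, and we do not describe the dynamics beyond time $\Gamma^{-2}$. For wide networks, the additional limit $\theta^{-c}$ comes from neurons that align late and may be an artifact of the proof.

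## References

- G. Braun and M. Imaizumi (2026). Neuron block dynamics for XOR classification with zero-margin. AISTATS; arXiv:2602.00172.
- S. Du, W. Hu and J. Lee (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS.
- M. Glasgow (2024). SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. ICLR; arXiv:2309.15111.
- M. Kühn, Y. Thelge and B. Rosenow (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- T. LaBonte and V. Muthukumar (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- H. Lee, M. Basil, Y. Liu and J. Gore (2026). Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745.
- H. Maennel, O. Bousquet and S. Gelly (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
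- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22.
- B. Polyak and A. Juditsky (1992). Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. 30.
- B. Tinaz, C. Xie and M. Soltanolkotabi (2026). When both layers learn: training dynamics of representing linear models via ReLU networks. arXiv:2606.04476.
- B. Zhang, Z. Wang, H. Fu and J. Lee (2025). Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

# Supplementary Materials

## A Preliminary Lemmas

A *window* is an interval $[s,t]$ with endpoints in $\eta\mathbb N$, and $\int_s^tF$ means $\eta\sum_{s\le t'<t}F_{t'}$. We suppress rounding to this grid.

By increasing $C$ in Theorem 1, we can make $\Lambda$ arbitrarily large and any fixed product $\Lambda^{C'}\varsigma^{c'}$ arbitrarily small. In particular, $\Gamma\le\varsigma^{0.9}$.

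### A.1 Concentration of Empirical Gradients

**Lemma 4.** *Let $p=C_0(\Lambda+\log(1/\gamma))$, with $C_0$ a large absolute constant. Fix $\upsilon\in[\gamma^2,1]$ and a window of length $\ell\le\Lambda^2+\gamma^{-2}$. Let $F_t$ be vector-valued functions determined by the past, with*
$$\|F_t(x)\|\le B_t(x)\|x\|,\qquad 0\le B_t\lesssim1,\qquad \mathbb E_xB_t\lesssim\upsilon .$$
*Let $Z_t$ be the batch average of $F_t$ minus its mean. With probability at least $1-2e^{-p}$,*
$$\Big\|\int Z\Big\|+\Big(\eta\int\|Z\|^2\Big)^{1/2}\lesssim\mathcal Z(\upsilon,\ell):=\sqrt{\Gamma\upsilon\ell}+\Gamma .$$
*If instead $\|F_t(x)\|\lesssim\|z\|$, this holds with $\upsilon=1$ and with $\Gamma/d$ in place of $\Gamma$.*

*Proof.* By Pinelis (1994, Theorem 4.1), Hilbert-valued martingale differences $d_i$ satisfy, for $p\ge2$,
$$\Big\|\sum d_i\Big\|_{L^p}\lesssim\sqrt p\,\Big\|\Big(\sum\mathbb E_{i-1}\|d_i\|^2\Big)^{1/2}\Big\|_{L^p}+p\,\big\|\max_i\|d_i\|\big\|_{L^p}.$$
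Take one difference $\frac\eta V(F_t(x)-\mathbb EF_t)$ per sample. There are $d\ell/\gamma\le e^p$ of them.

Splitting at $\|x\|^2=Cdp$ gives $\mathbb E\|F_t\|^2\lesssim dp\upsilon$, so the first term is $O(p\sqrt{\gamma\upsilon\ell})$. The second is $O(p^{3/2}\eta\sqrt d/V)$. When $\|F_t\|\lesssim\|z\|$, the dimension $d$ is replaced by $2$ in both moment bounds.

Finally, $\eta\int\|Z\|^2$ is the average of $\|\int\pm Z\|^2$ over all sign sequences. By Minkowski's inequality, its square root obeys the same $L^p$ bound. Markov's inequality concludes. ∎

We use the lemma at most $(m\Lambda/(\eta\gamma))^{O(1)}$ times, counting windows and tuples of neurons. All uses within a phase therefore succeed with probability at least $1-\delta/8$, and we work on this event.

In a bootstrap argument, we set $F_t=0$ from the first time the hypothesis fails. The bounds then hold up to and including that time. Windows of one step give $\eta\|\hat\beta(w_j)\|\lesssim\eta+\sqrt\Gamma$, so every step is small.

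Call a function $X$ of the parameters *regular* if
$$X^+-X=\eta\sum_j\pi_jA_j\hat\beta(w_j)+O\Big(\eta^2\sum_j\pi_j\|\hat\beta(w_j)\|^2\Big),$$
where the probability vector $\pi$ and the linear maps $A_j$, of norm $O(1)$, are determined by the past. Its *drift* is $\dot X=\sum_j\pi_jA_j\beta(w_j)$. Its *defect* on $[s,t]$ is $\|X_t-X_s-\int_s^t\dot X\|$.

Apply Lemma 4 to $R\sum_j\pi_j\mathbf 1(w_j^\top x>0)A_jx$ and to $(\sqrt{\pi_j}R\,\mathbf 1(w_j^\top x>0)x)_j$. If $\mathbb E|R|\lesssim\upsilon$, we obtain
$$\text{defect}\lesssim\mathcal Z(\upsilon,\ell)+\mathcal Z(\upsilon,\ell)^2+\eta\int\sum_j\pi_j\|\beta(w_j)\|^2.\tag{2}$$
The same bound holds if the increments are multiplied by bounded weights determined by the past.

Taylor expansion of (1) shows that $v_j/\|v_j\|$ and $\log\|v_j\|$ are regular. So are $q_j$ and $\log|a_j|$ while $\|q_j\|\le2$, and $a_j$ then keeps its sign. The drifts we need are
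$$\dot q_j=(I-q_jq_j^\top)\beta_j,\qquad (\log|a_j|)^{\cdot}=q_j^\top\beta_j,\qquad (\log\|v_j\|)^{\cdot}=\frac{2a_j\,\mathbb E[R\,\sigma(w_j^\top x)]}{\|v_j\|^2}.\tag{3}$$

### A.2 A Contraction Lemma

**Lemma 5.** *Let $X^i$ be finitely many vector sequences, and put $\bar X=\max_i\|X^i\|$. Let $A^i$ be symmetric matrices with spectra in $[c',C']\subset(0,\infty)$. Let $0<\rho_t\le1/(\eta(1+C'))$ and $K(s,t)=\int_s^t\rho$. Suppose that whenever $K(s,t)\le2$,*
$$\Big\|X^i_t-X^i_s+\int_s^t\rho A^iX^i\Big\|\le\zeta'\max_{[s,t]}\bar X+E_t ,$$
*where $\zeta'$ is small in terms of $c',C'$. Then, with constants depending only on $c',C'$,*
$$\bar X_t\lesssim e^{-cK(0,t)}\bar X_0+\max_{s\le t}e^{-cK(s,t)}E_s .$$

*Proof.* On such a window, the discrete Grönwall inequality gives
$$X^i_t=\prod(I-\eta\rho A^i)\,X^i_s+O(\zeta'\max\bar X+\max E).$$
Hence $\max\bar X\lesssim\bar X_s+\max E$, and then $\bar X_t\le(e^{-c'K(s,t)}+C\zeta')\bar X_s+C\max E$. Iterate over consecutive windows with $K\in[1,2]$, followed by one shorter window. ∎

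### A.3 Population Gradients of the Linearized Loss

Let $\beta^0(w)=\mathbb E[y\mathbf 1(w^\top x>0)x]$, the gradient of $\Phi(w)=\mathbb E[y\sigma(w^\top x)]$. By Cauchy–Schwarz, $\|\beta-\beta^0\|\le\|f\|_{L^2}$.

Polar coordinates in $\mathrm{span}(w,w')$ give, for unit vectors $e,e'$,
$$\mathbb E\big[(1+|e^\top x|)\,|e'^\top x|\,\mathbf 1(\mathrm{sgn}\,w^\top x\ne\mathrm{sgn}\,w'^\top x)\big]\lesssim\angle(w,w').\tag{4}$$
In particular, $\beta^0$ is Lipschitz on $\{\|w\|\ge1/2\}$.

**Lemma 6.** *(i) If $w_\perp\neq0$ and $\psi_i=\arctan(w_i/\|w_\perp\|)$, then*
$$\beta^0(w)=-\tau\Big[\psi_2e_1+\psi_1e_2-\arcsin(\sin\psi_1\sin\psi_2)\frac w{\|w\|}\Big].$$

*(ii) For $v=(w,a)\ne0$, $2a\Phi(w)/\|v\|^2\le\lambda$. For each $c_2>0$ there is $c_3>0$ such that this ratio is at most $\lambda-c_3$, unless $\mathrm{sgn}\,a=(-1)^k$ and $\|w/|a|-\nu_k\|\le c_2$ for some $k$.*

*(iii) For $\|h'\|\le1/2$, $(-1)^k\beta^0(\nu_k+h')=\lambda\nu_k-\varphi_0(I-\nu_k\nu_k^\top)h'+O(\|h'\|^2)$.*

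*Proof.* (i) Write $\beta^0=-\frac12\mathbb E[\mathrm{sgn}(x_1)\mathrm{sgn}(x_2)\mathrm{sgn}(w^\top x)\,x]$ and integrate by parts. Each of the three hyperplanes contributes $2\varphi_0$ times its unit normal times the conditional mean of the product of the other two signs. By Sheppard's formula, that mean is $\frac2\pi\arcsin$ of the conditional correlation. The three correlations are $\sin\psi_2$, $\sin\psi_1$ and $-\sin\psi_1\sin\psi_2$.

(ii) By (i), a critical point of $\Phi$ on the unit sphere with $w_\perp\ne0$ has $w_\parallel=0$, so $\Phi=0$ there. For $w_\perp=0$, continuity gives
$$\Phi(w)=-\tfrac{\pi\tau}2\,\mathrm{sgn}(w_1w_2)\big(|w_1|+|w_2|-\|w\|\big).$$
Thus the extrema on the sphere are exactly the $\nu_k$, with values $(-1)^k\lambda$. On the sphere, $\Phi$ is a continuous function of $w_\parallel$ that does not depend on $d$. Compactness and $2|a|\|w\|\le\|v\|^2$ give the claim.

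(iii) Write $x=s\nu_k+x'$. The gate moves from $s=0$ to $s^*=-h'^\top x'/(1+\nu_k^\top h')$, so $(-1)^k\beta^0$ changes by $\mathbb E\int_{s^*}^0(-1)^ky\,x\,\varphi(s)\,ds$. On this interval $(-1)^ky=-1$, unless $|\nu_{k+1}^\top x'|\le|s^*|$. The exception contributes $O(\|h'\|^2)$. Expanding the rest gives $-\varphi_0\mathbb E[x'x'^\top]h'+O(\|h'\|^2)$. ∎

## B Analysis of Phase I

This appendix proves Lemma 1. Put $\epsilon_0=\varsigma^{2/5}$ and $\epsilon_1=\varsigma^{c_1}$, where the small constant $c_1$ is fixed in B.2. By (2), regular functions have defect $O(\epsilon_0)$ on unit windows.

### B.1 Phase Ia: Linear growth

If $a_j>0$ initially, let $w_j^{\rm sig}=\mu_1^\top w_j$ and $w_j^{\rm opp}=\mu_2^\top w_j$. Otherwise exchange $\mu_1$ and $\mu_2$.

The variables $g_j=\sqrt d\,w_j^{\rm sig}(0)/\theta$ are i.i.d. and symmetric, with unit variance, bounded density and bounded sub-Gaussian norm. With probability $1-\delta/8$, every neuron has $\|w_{j\parallel}(0)\|\lesssim\theta\sqrt{\Lambda/d}$.

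Let $t_a=\tau^{-1}\log(\epsilon_1\sqrt d)$ and $r_t=\Lambda e^{\tau t}/\sqrt d$, so that $r_t\le\Lambda\epsilon_1$ on $[0,t_a]$. On this interval we assume, as a bootstrap hypothesis, that every neuron satisfies
$$\|w_\parallel\|\le\theta r_t,\qquad |a-a(0)|+\|w_\perp-w_\perp(0)\|\le\theta/4 .$$

**Interaction.** We have $\|\beta-\beta^0\|\lesssim\theta^2$. Since $z$ is centered and independent of $\xi$,
$$(\beta-\beta^0)_\parallel=-\mathbb E\Big[\Big(\tanh\tfrac{f(x)}2\,\mathbf 1(w^\top x>0)-\tanh\tfrac{f(\xi)}2\,\mathbf 1(w^\top\xi>0)\Big)z\Big].$$
Here $|f(x)-f(\xi)|\lesssim\theta^2r_t\|z\|$. The two gates differ only if $|w^\top\xi|\le\theta r_t\|z\|$. Given $w^\top\xi/\|w_\perp\|=s$, the mean of $|f(\xi)|$ is $O(\theta^2(1+|s|))$. Hence $\|(\beta-\beta^0)_\parallel\|\lesssim\theta^2r_t$.

**Control of $a$ and $w_\perp$.** Lemma 6(i) gives $\|\beta^0_\perp\|+|\Phi(w)|/\theta\lesssim r_t^2$. Summing (1) and using Lemma 4,
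$$|a-a(0)|+\|w_\perp-w_\perp(0)\|\lesssim\theta(r_t^2+\epsilon_0).$$
Each step changes $\|w\|^2-a^2$ by $\eta^2(a^2\|\hat\beta\|^2-(w^\top\hat\beta)^2)$, so this difference stays $O(\theta^2\epsilon_0)$.

**Control of $w_\parallel$.** We use $\arctan s\pm\arctan s'=(s\pm s')(1+O(s^2+s'^2))$. By Lemma 6(i), the signal and opposite components of $a\beta^0$ are $\tau w^{\rm sig}$ and $-\tau w^{\rm opp}$, each up to a factor $1+O(r_t^2+\epsilon_0)$.

Divide the signal recursion by $(1+\eta\tau)^{t/\eta}=e^{\tau t}(1+O(\eta\Lambda))$ and sum it, using the in-plane case of Lemma 4. The errors total $O(\theta d^{-1/2}(\Lambda^3\epsilon_1^2+\Lambda^2\epsilon_0))$. Apply Lemma 5 to the opposite recursion. The results are
$$w_j^{\rm sig}=\frac{\theta e^{\tau t}}{\sqrt d}\big(g_j+O(\epsilon_1)\big),\qquad |w_j^{\rm opp}|\lesssim\theta\big(\sqrt{\Lambda/d}+\theta^2r_t\big).$$
These estimates strictly improve the bootstrap hypothesis, so it holds until $t_a$. At that time
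$$|a_j|=\theta(1+O(\epsilon_1)),\qquad q_j=\sin\phi_j\,\nu_k+\cos\phi_j\,o_j+O(\epsilon_0),\qquad 0\le\phi_j=\epsilon_1\big(|g_j|+O(\epsilon_1)\big),$$
where $o_j$ is a unit vector orthogonal to the plane and $(-1)^k=\mathrm{sgn}\,a_j$.

Call $j$ *early* if $|g_j|\ge\epsilon_1^{1/2}$, and *late* otherwise. For an early neuron, $k$ is determined by the initial signs of $a_j$ and $g_j$, and we place $j$ in $\mathcal B_k$. A late neuron exists with probability $O(m\epsilon_1^{1/2})$. This is at most $\delta/8$ when $m\le\delta\varsigma^{-c_1/4}$.

### B.2 Phase Ib: Alignment

Consider the flow (3) with $\beta^0$ in place of $\beta$. By Lemma 6(i), it preserves the arc $q=\sin\phi\,\nu_k+\cos\phi\,o$. With $\Psi(\phi)=(-1)^k\Phi(q)$, it reads
$$\dot\phi=\Psi'(\phi)=\sqrt2\,\tau\cos\phi\,\arctan\frac{\tan\phi}{\sqrt2},\qquad (\log|a|)^\cdot=\Psi(\phi).$$
The function $\Psi$ increases from $0$ to $\lambda$ on $[0,\pi/2]$. Moreover, $\Psi'=\tau\phi+O(\phi^3)$ near $0$, and $\Psi'\asymp\pi/2-\phi$ near $\pi/2$.

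There is therefore an absolute constant $K_1$ such that every early neuron's flow is within $\epsilon_1$ of $\pi/2$ at time $t_b=t_a+K_1\log(1/\epsilon_1)$. Its gain in $\log|a|$ is
$$\lambda(t_b-t_a)-\int_{\phi_j}^{\phi(t_b)}\frac{\lambda-\Psi}{\Psi'}\,d\phi=\lambda(t_b-t_a)+\frac\lambda\tau\log\phi_j+\text{const}+O(\epsilon_1).$$
By monotonicity, a late neuron gains no more than one started at $\phi=2\epsilon_1^{3/2}$.

We now compare SGD with this flow. By (3), $\log\|v_j\|$ has drift at most $2$. For small $c_1$, both the total mass and $\|f\|_{L^2}$ are therefore at most $C\theta^2\epsilon_1^{-4K_1}\le\theta$ on $[t_a,t_b]$.

Interaction, noise and discretization thus contribute $O(\epsilon_0)$ per unit time. By Grönwall's inequality, $(q_j,\log|a_j|)$ stays within $C\epsilon_0\epsilon_1^{-CK_1}$ of the flow. Fix $c_1$ so small that this is at most $\epsilon_1$ and that $t_*-t_b\ge\log(1/\theta)/(2\lambda)$.

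At time $t_b$, early neurons then satisfy
$$\|h_j\|\lesssim\epsilon_1,\qquad a_j^2=c_*e^{2\lambda(t_b-t_*)}|g_j|^{2\lambda/\tau}\big(1+O(\epsilon_1^{1/2})\big),$$
with $c_*>0$ absolute. Late neurons satisfy $\|v_j\|^2\lesssim e^{2\lambda(t_b-t_*)}\epsilon_1^{1/2}$.

Since $2\lambda/\tau=\pi(\sqrt2-1)\in(1,2)$, the variables $|g_j|^{2\lambda/\tau}$ are sub-exponential. The four initial sign patterns are equally likely and independent of $|g_j|$. Bernstein's inequality and $m\ge C\log(1/\delta)$ now show that, with probability $1-\delta/8$, $N\asymp e^{2\lambda(t_b-t_*)}$ and the four masses agree to any prescribed constant relative accuracy.

### B.3 Control of the blocks

For now the blocks contain only early neurons. Put
$$\hat h=\max_{\rm early}\|h_j\|,\qquad U=\max_{k,l}\log\frac{M_k}{M_l},\qquad J=\frac1{mN}\sum_{\rm late}\|v_j\|^2,\qquad W=K_2\hat h+U+J,$$
where $K_2$ is a large absolute constant. By B.2, $W(t_b)$ can be made smaller than any constant. Let $t_1$ be the first time after $t_b$ with $N\ge n_0$.

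While $W$ is small, $\|f-Nf_\circ\|_{L^2}\lesssim NW$. If $f=Nf_\circ$, $q_j=\nu_k$ and $\mathrm{sgn}\,a_j=(-1)^k$, symmetry gives $\beta_j=\lambda(N)\nu_k$, where
$$\lambda(N)=\tfrac14\mathbb E\big[|f_\circ|\big(1-\tanh(N|f_\circ|/2)\big)\big]=\lambda+O(N)$$
is positive and decreasing.

Apply Lemma 6(iii) to $\beta^0$ and (4) to the remaining term $\beta-\beta^0$. For any neuron of sign $(-1)^k$ with $h_j=q_j-\nu_k$ small, (3) becomes
$$\dot h_j=-Ah_j+O\big(\|h_j\|^2+N(W+\|h_j\|)\big),\qquad A=\lambda(I+\nu_k\nu_k^\top)+\varphi_0(I-\nu_k\nu_k^\top)\succeq2\lambda I.\tag{5}$$
For early neurons, $(\log|a_j|)^\cdot=\lambda(N)+O(\hat h+NW)$. For all neurons, $(\log\|v_j\|)^\cdot\le\lambda+CN$ by Lemma 6(ii).

On each unit window, replace these variables by their initial value plus the integral of their drift. This changes them by $O(\epsilon_0)$. Apart from jumps of size $O(\epsilon_0)$ between windows, the one-step difference quotients then satisfy
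$$\hat h'\le-\lambda\hat h+C(NW+\epsilon_0),\qquad U',\,J'\le C(\hat h+NW+\epsilon_0).$$
For large $K_2$, it follows that $W'\le C(NW+\epsilon_0)$.

As long as $W$ is small in terms of $n_0$, $\log N$ has drift at least $\lambda(n_0)$. Hence the elapsed time is $O_{n_0}(\Lambda)$ and $\int N=O_{n_0}(1)$. Grönwall's inequality gives
$$W=O_{n_0}\big(W(t_b)+\Lambda\epsilon_0\big),$$
so $W$ stays as small as we wish until $t_1$. The inequality for $\hat h$ also gives $\int\hat h=O_{n_0}(1)$. Therefore
$$\log N_t=2\lambda(t-t_*)+O_{n_0}(1)\quad\text{on }[t_b,t_1],\qquad t_1=t_*+O_{n_0}(1).\tag{6}$$

### B.4 Conclusion: Proof of Lemma 1

Let $t_c=(t_b+t_*)/2$, and fix a small absolute constant $c_2$.

Suppose that a late neuron has sign $(-1)^k$ and $\|q_j-\nu_k\|\le c_2$ at some time in $[t_b,t_c]$. While $\|h_j\|\le3c_2$, (5) gives, in the same sense as above,
$$\|h_j\|'\le(-\lambda+CN)\|h_j\|+C(NW+\epsilon_0).$$
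By (6), $CN\le\lambda/2$ except during the last $O_{n_0}(1)$ units of time, whereas $t_1-t_c\gtrsim\log(1/\theta)$. So the neuron stays in this neighbourhood, and
$$\|h_j(t_1)\|=O_{n_0}(\theta^c+\sup W+\Lambda\epsilon_0).$$
We add it to $\mathcal B_k$. All such additions together change $M_k$ by at most $NJ$.

The other late neurons form $\mathcal L$. By Lemma 6(ii), their log-norms have drift at most $\lambda-c_3+CN$ throughout $[t_b,t_c]$. Hence
$$M_{\mathcal L}(t_1)=O_{n_0}\big(e^{-2c_3(t_c-t_b)}\big)\le\theta^c .$$
The bounds on $h_j$ and $M_k$ follow once $W$ and $\varsigma$ are small enough in terms of $n_0$. The bound on the total mass follows from B.1, B.2 and (6). ∎

## C Analysis of Phase II

### C.1 Population gradients evaluation

For $j\in\mathcal B_k$, let $I_j=\mathbf 1(w_j^\top x>0)-\mathbf 1(\nu_k^\top x>0)$. We prove Lemma 2 together with the following estimates.

**Lemma 7.** *An aligned network satisfies:*

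*(i) $\mathbb E|R|+\sup_w\|\beta(w)\|\lesssim1/n$ and $\mathbb E|RI_j|\lesssim n^{-2}$.*

*(ii) For every $w$,*
$$\mathbb E[R\sigma(w^\top x)]=-2\varphi_0\sum_k(-1)^k\,p_k^\top\,\mathbb E\big[\mathbf 1(\mathbf r_k^\top x>0)\,\sigma(w^\top\Pi_kx)\,\Pi_kx\big]+O(\|w\|n^{-2}).$$

*(iii) With $\rho_\perp=\varphi_0\,\mathbb E[2/(1+e^{N|x_1|})]\asymp1/n$, for $j\in\mathcal B_k$,*
$$(-1)^k\,\mathbb E[RI_j\xi]=-\rho_\perp\omega_j+O(\zeta\bar\omega/n+n^{-4}).$$

*Proof of Lemmas 2 and 7.* The light neurons change $f$ by at most $n^{-4}$ in $L^2$. Both $R$ and the loss are Lipschitz in $f$, so we may discard these neurons, except when bounding the classification error.

**A pointwise bound.** Let $Y=\frac1m\sum_{j\notin\mathcal L}a_j^2|\omega_j^\top\xi|$. Its sub-Gaussian norm is $O(N\bar\omega)$, and $|f(x)-f(z)|\le Y$.

Fix $k$, and put $r=\mathbf r_k^\top x$ and $u=\mathbf u_k^\top x$. On the sector $Q_k=\{r>|u|\}$ we have $f_\circ=(-1)^k\sqrt2u$. If $|u|\le r/2$, every gate at $z$ agrees with that of its block direction, so
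$$f(z)=(-1)^k(S_ku+P_k^\top z),\qquad S_k=\sqrt2N(1+O(h)).$$
On the rest of $Q_k$, $\|z\|\lesssim|f_\circ|$ and $|f(z)-Nf_\circ|\lesssim hN\|z\|$. Thus, everywhere,
$$|f-Nf_\circ|\le ChN|f_\circ|+CD\|z\|+Y.\tag{7}$$

Both $|R|$ and the pointwise loss are at most $2e^{-yf}\le2\exp(-N|f_\circ|/2+CD\|z\|+Y)$. Integrating in $u$ gives the first bound in (i).

The light neurons contribute more than $1/n$ to $|f|$ with probability at most $n^{-3}$. Outside this event, a misclassification in $Q_k$ forces $N|u|\lesssim Dr+Y+1/n$. This has probability $O((D+1/n)/n)$.

**Reduction to one dimension.** Define
$$R_k=(-1)^k\,\mathbf 1(r>0)\Big[\mathrm{sgn}\,u-\tanh\frac{S_ku+P_k^\top x}2\Big].$$
We claim that for almost every $z$,
$$\|R\mathbf 1_{Q_k}-R_k\|_{L^2(\xi)}+\|RI_j\|_{L^2(\xi)}\lesssim e^{-cN\|z\|}.\tag{8}$$

Consider the first term. If $r\le0$, both functions vanish. If $0<r<2|u|$, each is exponentially small on its own. If $|u|\le r/2$, a gate at $x$ can disagree with its block direction only when $|\omega_j^\top\xi|\ge c\|z\|$. Therefore
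$$\big|f-(-1)^k(S_ku+P_k^\top x)\big|\le\frac1m\sum_{j\notin\mathcal L}a_j^2|\omega_j^\top\xi|\,\mathbf 1\big(|\omega_j^\top\xi|\ge c\|z\|\big).$$
Since $N\bar\omega\le1$, the right side has $L^2(\xi)$ norm $O(e^{-cN^2\|z\|^2})$. The same comparison applies to the pointwise loss.

For the second term, if $|\nu_k^\top z|\le\|z\|/2$, then $|f_\circ|\gtrsim\|z\|$ and (7) applies. Otherwise $I_j\ne0$ forces $|\omega_j^\top\xi|\ge\|z\|/4$. This proves (8).

An error bounded as in (8) contributes $O(n^{-2})$ when integrated against $1$, $e^\top x$ or $\sigma(e^\top x)$, for a unit vector $e$. It contributes $O(n^{-3})$ against $z$. In particular, (i) is proved.

**One-dimensional integrals.** For $g(u)=\mathrm{sgn}\,u-\tanh((Su+X)/2)$,
$$\int_{\mathbb R} g=-\frac{2X}S,\qquad \int_{\mathbb R} ug=\frac{\pi^2/3+X^2}{S^2},\qquad \int_{\mathbb R}|u|^i|g|\lesssim\frac{e^{|X|}}{S^{i+1}}\quad(i\le3),$$
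and
$$\int_{\mathbb R}2\log\big(1+e^{-\mathrm{sgn}(u)(Su+X)}\big)\,du=\frac{\pi^2/3+X^2}S .$$
The identities follow by evaluating at $X=0$ and differentiating in $X$.

Take $X=P_k^\top x$, which is independent of $u$. Use $\varphi(u)=\varphi_0+O(u^2)$ and $\mathbb E[\mathbf 1(r>0)\Pi_kxx^\top\Pi_k]=\Pi_k/2$. Since $\rho_k=\varphi_0\pi^2/(6S_k^2)$, we obtain
$$L=\sum_k\frac{\varphi_0(\pi^2/3+\|P_k\|^2)}{2S_k}+O(n^{-2}),\qquad (-1)^k\,\mathbb E[R_kx]=\rho_k\mathbf u_k-\varphi_0p_k+O\Big(\frac{D^2+1/n}{n^2}\Big).$$
Up to a null set, $\{\nu_k^\top x>0\}=Q_k\cup Q_{k-1}$. Together with (8), this proves Lemma 2. Part (ii) follows in the same way from $|\sigma(w^\top x)-\sigma(w^\top\Pi_kx)|\le\|w\||u|$.

**Proof of (iii).** By symmetry take $k=0$, and put $s=\nu_0^\top z$ and $s'=\nu_1^\top z$. Split $I_j=I'+I''$, where $I'=\mathbf 1(q_j^\top z>0)-\mathbf 1(s>0)$.

The term $I'$ depends only on $z$ and is supported on $|s|\le2h|s'|$. Since $\mathbb E\xi=0$, we may replace $R$ by $R(x)-R(z)$, which is $O(Ye^{Y-cN\|z\|})$ on this set. The contribution of $I'$ is thus $O(N\bar\omega\cdot h/N^2)$.

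For fixed $(s',\xi)$, the term $I''$ is $\mathrm{sgn}(\omega_j^\top\xi)$ times the indicator of an interval in $s$. This interval has length $(1+O(h))|\omega_j^\top\xi|$, and on it $|s|\le2h|s'|+2|\omega_j^\top\xi|$.

The set $|s'|<8|\omega_j^\top\xi|$ contributes $O(\bar\omega^2)=O(\zeta\bar\omega/n)$. Outside this set, $|s|\le|s'|/2$ and $y=-1$. With $Y'=Y+N|\omega_j^\top\xi|$, (7) then gives
$$\Big|R\varphi(s)+\frac{2\varphi_0}{1+e^{N|s'|}}\Big|\lesssim(\zeta N|s'|+Y')\,e^{CY'-N|s'|/2}.$$
The variable $Y'$ has sub-Gaussian norm $O(\zeta)$. Integrating in $s$, $s'$ and $\xi$ gives $-\rho_\perp\omega_j+O(\zeta\bar\omega/n)$. ∎

### C.2 Proof of Lemma 3

We work up to the first time at which the network is not aligned at scale $n=n_t$. The implied constants below do not depend on $\zeta$ or $n_0$.

By Lemma 7(i) and (2), each of $v_j/\|v_j\|$ and $\log\|v_j\|$ changes by $O(1/n)$ on a unit window. Call a bounded sequence with this property *slowly varying*. The heavy $q_j$, $M_k/n$ and $b_k/n$ are slowly varying. In particular, $h\le2\zeta$ still holds at the exit time if $n_0$ is large.

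Call $[s,t]$ an *epoch* if $n_t\lesssim n_s$. An epoch has length $O(n^2)$. On it, $b_k/n_s$ and $N/n_s$ are regular, with $\pi_j$ proportional to $a_j^2$ on the heavy neurons. So are $b_k/N$ and $N^2/n_s^2$.

**Step 1: $P$ contracts at rate 1.** By (1), $\dot b_k=\frac1m\sum_{j\in\mathcal B_k}a_j^2(I+q_jq_j^\top)\beta_j$. Put
$$G_k=\frac1m\sum_{j\in\mathcal B_k}a_j^2(I+q_{j\parallel}q_{j\parallel}^\top)=N(I+\nu_k\nu_k^\top)+O(Nh).$$
By Lemma 2,
$$\|\dot b_k-G_k\bar\beta_k\|\lesssim1/n,\qquad \|(\dot b_k-G_k\bar\beta_k)_\parallel\|\lesssim(D+1/n)/n.\tag{9}$$
Next, $G_k(\rho_k\mathbf u_k-\rho_{k-1}\mathbf u_{k-1})=2N\rho\nu_k+O(h/n)$ and $\Pi_k(\nu_k-\nu_{k+1})=0$. Hence
$$\dot P=-HP+\mathsf e,\qquad \|\mathsf e\|\lesssim1/n,\qquad \|\mathsf e_\parallel\|\lesssim(h+D+1/n)/n,\tag{10}$$
where the linear map $H$ is
$$(HP)_k=\varphi_0\,\Pi_k\big[G_k(p_k-p_{k-1})-G_{k+1}(p_{k+1}-p_k)\big].$$

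This map acts on the space $\mathcal V=\{P:\ P_k\perp\mathbf u_k,\ \sum_kP_{k\perp}=0\}$. It does not mix in-plane and orthogonal parts. Moreover, $H=H_0+O(h)$, where $H_0$ is fixed, bounded and symmetric, with
$$\langle P,H_0P\rangle=\frac{\varphi_0}{\sqrt2}\sum_k(P_k-P_{k-1})^\top(I+\nu_k\nu_k^\top)(P_k-P_{k-1})\ge\sqrt2\,\varphi_0\|P\|^2 .$$
For the in-plane part, the inequality holds because $P_{k\parallel}$ is parallel to $\mathbf r_k$ and $\mathbf r_k\perp\mathbf r_{k-1}$. For the orthogonal part, it is the spectral gap of the 4-cycle.

By (2), $P$ has defect $O(\Delta)$ on windows of length at most $2$. Initially, $\|P\|\lesssim1/n_0$. Lemma 5 therefore gives $\|P\|\lesssim\Delta$.

By Lemma 2, heavy neurons now have $\|\beta_j\|\lesssim\Delta/n$. By (2), regular functions of the heavy neurons thus have defect $O(\Delta)$ on every epoch.

**Step 2: the $\omega_j$ contract at rate $1/n$.** Choose one neuron $j_k$ in each block, and let $\Omega=\sum_k\omega_{j_k}$. Let $\bar\Omega$ be the largest $\|\Omega\|$ over all such choices.

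Two neurons in the same block have $\|\omega_j-\omega_{j'}\|\le2\bar\Omega$. The four block means $b_{k\perp}/M_k$ have a sum of norm at most $\bar\Omega$, and their differences are $O(\|P\|/n+h\bar\omega)$. It follows that
$$\bar\omega\lesssim\bar\Omega+\Delta/n .$$

The identity $\sum_k(-1)^k\mathbf 1(\nu_k^\top x>0)=0$ holds almost everywhere. Hence the first-order increment of $\Omega$ is $\eta$ times the batch average of
$$\sum_k(-1)^kR\,\big[I_{j_k}\xi-\sigma(q_{j_k}^\top x)\,\omega_{j_k}\big].$$
By Lemma 7(iii) and $\Delta\le2/n_0\le\zeta$, its mean is $-\rho_\perp\Omega+O(\zeta\bar\omega/n+n^{-4})$.

By Lemma 7(i) and $\bar\omega\lesssim1/n$, Lemma 4 applies to this function with $\upsilon=n^{-2}$. On a window of length $O(n)$, the noise is therefore $O(\sqrt{\Gamma/n})$. The second-order terms are $O(\Gamma+\Delta^2/n)$. Both are $O(\Delta/n)$.

Since $\int_s^t\rho_\perp\gtrsim n_t-n_s$, Lemma 5 gives $\bar\Omega\lesssim\Delta/n$. Thus $D\lesssim\Delta$.

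**Step 3: averaging.** The force that $P$ exerts on a neuron can have size $\Delta/n$, which may far exceed the slow force $n^{-2}$. The next lemma shows that it cancels over time.

**Lemma 8.** *Let $\chi_t\in(\mathbb R^d)^4$ be slowly varying and determined by the past. On every epoch,*
$$\Big|\int\frac{\langle\chi,P\rangle}n\Big|\lesssim1 .$$
*If $\chi$ is in-plane, the bound improves to $\Delta+\max(h\|\chi\|)$.*

*Proof.* Project $\chi$ onto $\mathcal V$, and put $\tilde\chi=(H^{-1})^\top\chi/n$. The integrand is then $\langle\tilde\chi,HP\rangle$.

Since $H$ is slowly varying and has bounded inverse, $\tilde\chi$ has size $O(\|\chi\|/n)$ and changes by $O(n^{-2})$ per unit time. Freeze $\tilde\chi$ at the start of each unit window. This changes the integral by $O(\Delta)$, and the frozen sequence has total variation $O(1)$ on the epoch.

By (10) and the weighted form of (2),
$$\int\langle\tilde\chi,HP\rangle=-\sum\langle\tilde\chi,P^+-P\rangle+\int\langle\tilde\chi,\mathsf e\rangle+O(\Delta).$$
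Summation by parts bounds the first term by $O(\max\|P\|)=O(\Delta)$. The second is bounded using (10), since $\tilde\chi$ is in-plane whenever $\chi$ is. ∎

**Step 4: light neurons stay light.** By (3) and Lemma 7(ii),
$$(\log\|v_j\|)^\cdot=\langle\chi,P\rangle/n+O(n^{-2}),$$
where $\chi$ is a bounded Lipschitz function of $v_j/\|v_j\|$ and the $S_k/n$. By Lemma 8 and (2), $\log\|v_j\|$ grows by $O(1)$ each time $n$ doubles. Hence $M_{\mathcal L}\lesssim\theta^cn^C$. This is below $n^{-4}/2$ as long as $n$ is at most a small enough power of $1/\theta$.

**Step 5: the in-plane errors contract at rate $1/n^2$.** First, Lemma 2 gives
$$\dot N=\frac12\sum_kb_k^\top\bar\beta_k+O\Big(\frac\Delta n\Big)=\frac12\sum_k\Big(\rho_kS_k-\frac{\varphi_0\|P_k\|^2}{S_k}\Big)+O\Big(\frac\Delta n\Big)=2\rho N\big(1+O(h+\Delta)\big).\tag{11}$$

Write $b_{k\parallel}=\alpha_k\nu_k+\vartheta_k\nu_{k+1}$. The definitions of $S_k$ and $P_k$ give
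$$\sqrt2S_k=\alpha_k+\alpha_{k+1}-\vartheta_k+\vartheta_{k+1},\qquad \alpha_k-\alpha_{k+1}+\vartheta_k+\vartheta_{k+1}=O(\Delta).\tag{12}$$
Sum the second relation over $k$, first with weights $1$ and then with weights $\nu_k-\nu_{k+1}$. This gives
$$\sum_k\vartheta_k=O(\Delta),\qquad \sum_k\alpha_k\nu_k=\sum_k\vartheta_k\nu_{k+1}+O(\Delta).\tag{13}$$

For $j,j'\in\mathcal B_k$, we track the variables
$$\nu_k^\top h_j,\qquad \nu_{k+1}^\top(h_j-h_{j'}),\qquad \Theta=\frac1N\sum_k(-1)^k\vartheta_k,\qquad \Xi=\frac1N\sum_k\Big(\frac{\alpha_k}2\nu_k+\vartheta_k\nu_{k+1}\Big).$$
Let $\bar X$ be the largest of their norms, so that $\bar X\lesssim h$.

Conversely, (13) gives $\sum_k\vartheta_k\nu_{k+1}=\frac23N\Xi+O(\Delta)$. Together with $\Theta$ and $\sum_k\vartheta_k$, this determines the four $\vartheta_k$, which are therefore $O(N\bar X+\Delta)$. By (12), so are the differences of the $\alpha_k$. Finally, $\alpha_k=M_k(1+O(\bar X))$, and $\vartheta_k/M_k$ is a weighted mean of $\nu_{k+1}^\top h_j$ over $\mathcal B_k$. Hence
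$$h\lesssim\bar X+\Delta/n.\tag{14}$$

Write $\equiv$ for equality up to $O(\rho(h^2+\Delta))$ and up to terms whose coordinates have the form $\langle\chi,P\rangle/n$, with $\chi$ in-plane, slowly varying and of size $O(h)$. By Lemma 8, all these terms integrate to $O(\max h^2+\Delta)$ on an epoch.

We have $\bar\beta_k=\rho\nu_k+O(\rho h)-\varphi_0(p_k-p_{k-1})$ and $G_k\nu_k=b_{k\parallel}+\alpha_k\nu_k+O(Nh^2)$. Thus (3) and (9) yield
$$\dot q_{j\parallel}\equiv(I-\nu_k\nu_k^\top)\bar\beta_{k\parallel}-\rho(I+\nu_k\nu_k^\top)h_{j\parallel},$$
$$\frac{\dot b_{k\parallel}}N\equiv(I+\nu_k\nu_k^\top)\bar\beta_{k\parallel}+\frac\rho N\big(2(\alpha_k-N)\nu_k+\vartheta_k\nu_{k+1}\big).$$
By the first relation, $\nu_k^\top h_j$ decays at rate $2\rho$, and $\nu_{k+1}^\top(h_j-h_{j'})$ decays at rate $\rho$.

For $\Xi$, use $\sum_k\bar\beta_k=0$, (11) and (13):
$$\dot\Xi\equiv\frac\rho N\sum_kb_{k\parallel}-2\rho\,\Xi\equiv\frac43\rho\,\Xi-2\rho\,\Xi=-\frac23\rho\,\Xi .$$

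For $\Theta$, the terms $p_k$ cancel in the alternating sum. Expand $\rho_k=\frac\rho{\sqrt2}(3-\sqrt2S_k/N)+O(\rho h^2)$ and use (12):
$$\sum_k(-1)^k\nu_{k+1}^\top\bar\beta_k=-\sqrt2\sum_k(-1)^k\rho_k\equiv-2\rho\,\Theta .$$
Hence $\dot\Theta\equiv-2\rho\Theta+\rho\Theta-2\rho\Theta=-3\rho\Theta$.

A window with $\int\rho\le2$ is an epoch. On it, the defects and the discarded terms total $O(\zeta\max\bar X+\Delta)$, by (14). Since $\int_s^t\rho\gtrsim\log(n_t/n_s)$, Lemma 5 gives
$$h\lesssim\max_{s\le t}\,(n_s/n_t)^c\Delta_s\le\bar h_t ,$$
where we take $c\le1$.

**Step 6: growth of the mass.** By (11), $N^2$ has drift $\kappa(1+O(\bar h))$. Its defect on an epoch is $O(n^2\Delta)$. Summing over epochs on which $n$ doubles gives $N^2=n_t^2(1+O(\bar h_t))$.

Throughout the stated range, $\Delta\le\bar h\le2/n_0$. Choose $n_0$ large in terms of $\zeta$. The bounds above then show that the network is still aligned at the exit time, so no exit occurs in this range. ∎

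### C.3 Proofs of Corollaries 1 and 2

For Corollary 1, take $\delta=\max\{1/d,e^{-m/C}\}$. Then $\Lambda=O(\log d)$, $\varsigma=O(\theta)$ and $\Gamma=O(\theta^2\log^2d)$. For large $C'$, Theorem 1 applies with $t_{\max}\ge2(\log d)^{2A}$. Since $t_*=(1+o(1))\log d/(2\tau)$, all the claims follow from parts (a) and (b).

For Corollary 2, put $\Lambda'=\log^{C'}(dm/(\epsilon\delta))$, $\theta=\epsilon^{C'}/\Lambda'$ and $\eta=\gamma/d$.

- For the loss, take $\gamma=\epsilon/\Lambda'$ and let $t$ be a large constant multiple of $\epsilon^{-2}$.
- For the classification error, take $\gamma=\epsilon^{3/2}/\Lambda'$ and let $t$ be a large constant multiple of $\epsilon^{-1}$.

For large $C'$, the hypotheses of Theorem 1 hold and $t\le t_{\max}$, so part (b) gives accuracy $\epsilon$. The number of samples is $d(t_*+t)/\gamma$, which is $\tilde O(d/\epsilon^3)$ in the first case and $\tilde O(d/\epsilon^{5/2})$ in the second. ∎
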